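# Strategic Classification with Asymmetric Externalities: Exact Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hossain, Micha, Chen and Procaccia showed that when agents who game a linear classifier impose convex, pairwise symmetric externalities on one another, the equilibrium is unique, is efficiently computable, and permits PAC learning. We determine how far symmetry can be relaxed. Suppose the externalities that two agents impose on each other are convex, with Hessians that agree up to a factor $\rho$. Let $\beta/\alpha$ bound the curvature of an agent's externality in her own report, relative to that of her quadratic cost, and put

$$\tau=\frac{\beta}{\alpha}\cdot\frac{(\sqrt\rho-1)^2}{2\sqrt\rho}.$$

Uniqueness is guaranteed exactly when $\tau<1$. With $d\ge2$ features and bounded Lipschitz losses, the worst-case sample complexity at a fixed high confidence is $\Theta\big(d\varepsilon^{-2}\log\frac1{1-\tau}\big)$ as $\tau\uparrow1$. At $\tau=1$, a single smooth externality makes learning impossible. For quadratic externalities and $d\ge2$, finding an exact equilibrium takes polynomial time if $\tau\le1$ and is PPAD-complete if $\tau>1$. With one feature, this computational threshold is strictly higher. We find it for every $\rho$. It has three regimes, governed by the square, the octagon and the hexagon.

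## 1 Introduction

People who are evaluated by a classifier adapt their features to it, and strategic classification studies how to learn in anticipation of this (Hardt et al., 2016). Hossain et al. (2024) observed that such people also affect each other. When several students from one school inflate their records, for instance, all of them become more likely to be audited. The learner must then anticipate an equilibrium among the agents.

Their analysis requires the externality between two agents to be the same in both directions. This yields a potential function, from which uniqueness, computation and learning all follow. Exact symmetry is a strong demand, however. An audit set off by one student's application may burden her classmate, but it presumably burdens her more. An arbitrarily small imbalance can destroy the potential function, and the existing guarantees then say nothing. We ask:

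- How much asymmetry is compatible with a unique equilibrium?
- How much data does the learner need as this limit is approached, and can it learn beyond the limit?
- At what point does the equilibrium become hard to compute?

### 1.1 Our Contributions

Section 2 measures asymmetry by the ratio $\rho$ in which two agents split a convex harm. Section 3 shows that uniqueness is guaranteed exactly when $\tau<1$, and gives the optimal Lipschitz constant of the equilibrium. The tolerance is generous because $\tau$ is quadratic in $\rho-1$. At $\rho=1.1$, the externality may be 880 times as curved as the cost.

Section 4 proves matching bounds on the sample complexity near $\tau=1$, and impossibility from $\tau=1$ on, for $d\ge2$. The construction also shows that the logarithm of the Lipschitz constant in the PAC bound of Hossain et al. is necessary in their own symmetric model.

Section 5 classifies the complexity of exact equilibria of quadratic externalities for all values of the parameters. The main technical step is a sharp bound on the second eigenvalue of the game's Jacobian.

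### 1.2 Related Work

The closest work is that of Hossain et al. (2024), who give sufficient conditions and ask which conditions are necessary. Sundaram et al. (2021) and Filmus et al. (2026) show that a single agent's costs can make classification unlearnable. Here the cost is quadratic and the loss is Lipschitz, so the obstruction comes from the externality.

Deriving uniqueness from monotonicity goes back to Rosen (1965). Bramoullé et al. (2014) and Parise and Ozdaglar (2019) give spectral conditions for network games, and Papadimitriou and Peng (2023) prove PPAD-hardness on directed networks. Sharp complexity thresholds are known for performative stability (Anagnostides et al., 2026) and network Cournot competition (Hajiaghayi and Mahdavi, 2026). Like Anagnostides et al., we add a damped hard instance to a critical one. The contrast between easy one-dimensional and hard two-dimensional fixed points, which our algorithm and reduction exploit, comes from work on low-rank games (Adsul et al., 2011; Mehta, 2014). Our contribution is to locate the thresholds for convex externalities.

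The eigenvalue bound uses the change of basis of Lewis (1978) and the linear programming method with Hermite interpolation, as in Cohn and Kumar (2007). Its limit as $\rho\to\infty$ is the known inequality behind the planar projection constant $4/3$ (Chalmers and Lewicki, 2010; Bukh and Cox, 2020; Deręgowska and Lewandowska, 2022). Sivashankar et al. (2026) relate such constants to graph eigenvalues. To our knowledge, the bound at finite $\rho$ is new.

## 2 Model

**Preliminaries:** A cohort has $k$ agents. Agent $i$ has true features $x_i\in[0,1]^d$ and a label $y_i\in\{\pm1\}$, and reports $z_i\in[0,1]^d$. We write $Z=(z_1,\dots,z_k)$. The learner publishes weights $\omega$ from the unit ball $\Omega\subset\mathbb R^d$. Norms are Euclidean for vectors and spectral for matrices.

**Utility and Externality:** Agent $i$ has utility

$$U_i(Z)=g(x_i)\langle\omega,z_i\rangle-\alpha\|z_i-x_i\|^2-\frac1{k-1}\sum_{j\ne i}t_{ij},\qquad t_{ij}=t(x_i,z_i,x_j,z_j),$$

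where $\alpha>0$ and $|g|\le1$. This is the model of Hossain et al., with the scaling by $k-1$ used in their examples. The function $t$ is continuous, and twice continuously differentiable in the reports.

**Definition 1.** Let $\rho>1$ and $\beta>0$. The externality is *$(\rho,\beta)$-admissible* if, for all true features:

- **(A)** $t_{ij}$ is convex in $(z_i,z_j)$;
- **(B)** $\rho\,t_{ij}-t_{ji}$ is convex in $(z_i,z_j)$;
- **(C)** $\frac12\nabla^2_{z_i}t_{ij}\preceq\beta I$.

Condition (A) is the convexity assumption of Hossain et al., and (B) replaces symmetry. To interpret (B), put $h_{ij}=(\rho t_{ij}-t_{ji})/(\rho^2-1)$. Then

$$t_{ij}=\rho\,h_{ij}+h_{ji}.\tag{1}$$

Thus each agent of a pair causes a convex harm, of which she bears $\rho$ parts and the other agent bears one. A symmetric convex externality satisfies (B) for every $\rho>1$. Throughout, we write

$$\theta=\frac{\rho+1}{2\sqrt\rho},\qquad \tau=\frac{(\theta-1)\beta}{\alpha}.$$

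**Game-Theoretic Model:** Let $F_i=-\frac12\nabla_{z_i}U_i$. We call $F=(F_1,\dots,F_k)$ the *field*. Each utility is concave in the agent's own report, so $Z$ is a pure Nash equilibrium (PNE) exactly when

$$\langle F(Z),Z'-Z\rangle\ge0\quad\text{for all }Z'\in[0,1]^{kd}.\tag{2}$$

Equivalently, $Z$ is the projection of $Z-F(Z)$ onto the box. A PNE therefore exists by Brouwer's theorem. Let $J$ be the Jacobian of $F$ and $S=(J+J^\top)/2$.

**Learning Problem:** A sample is a cohort whose size $k\ge2$ is drawn from $\mathcal K$ and whose members $(x_i,y_i)$ are drawn independently from $\mathcal D$. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the score. The risk is

$$R(\omega)=\mathbb E\max_{Z\text{ a PNE}}\frac1k\sum_i\ell(\langle\omega,z_i\rangle,y_i).$$

The learner knows $\alpha,g,t,\ell$ and may be randomized. The *sample complexity* $n(\varepsilon,\delta)$ is the least number of samples from which some learner returns $\hat\omega\in\Omega$ with $R(\hat\omega)\le\inf_\Omega R+\varepsilon$, with probability at least $1-\delta$, for all $\mathcal D$ and $\mathcal K$.

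## 3 Equilibrium Properties

With no potential function available, we work with $S$. The effect of asymmetry is to weaken the Cauchy–Schwarz inequality by the factor $\theta$.

**Lemma 1.** *For an admissible externality, at every $Z$,*

$$v^\top Sv=\alpha\|v\|^2+\frac1{k-1}\sum_{i<j}\big(v_i^\top A_{ij}v_i+v_j^\top A_{ji}v_j+2v_i^\top B_{ij}v_j\big),$$

*where $0\preceq A_{ij}\preceq\beta I$ for all $i\neq j$ and $|v_i^\top B_{ij}v_j|\le\theta\sqrt{v_i^\top A_{ij}v_i\cdot v_j^\top A_{ji}v_j}$. In particular, $S\succeq\alpha(1-\tau)I$.*

*Proof.* Let $A_{ij}=\frac12\nabla^2_{z_i}t_{ij}$. Let $M,N\succeq0$ be half the Hessians of $h_{ij},h_{ji}$ in the variables $(z_i,z_j)$. Put $a=(v_i,0)$, $b=(0,v_j)$ and $|a|_M^2=a^\top Ma$. By (1), the three terms of the pair $\{i,j\}$ are

$$p^2=\rho|a|_M^2+|a|_N^2,\qquad q^2=|b|_M^2+\rho|b|_N^2,\qquad(\rho+1)\,a^\top(M+N)b.$$

Applying Cauchy–Schwarz twice bounds the last in absolute value by

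$$2\theta\big(\sqrt\rho\,|a|_M|b|_M+\sqrt\rho\,|a|_N|b|_N\big)\le2\theta pq.$$

The pair thus contributes at least $-(\theta-1)(p^2+q^2)\ge-\alpha\tau(\|v_i\|^2+\|v_j\|^2)$. Each agent lies in $k-1$ pairs, which gives the last claim. ∎

All our lower bounds are built from the quadratic form

$$Q_b(u,v)=u^2-2b\,uv+\tfrac12(\rho+\rho^{-1})v^2,\qquad|b|\le\theta.$$

It is $(\rho,1)$-admissible. Indeed,

$$Q_{\pm\theta}(u,v)=\tfrac12(u\mp\sqrt\rho\,v)^2+\tfrac12(u\mp v/\sqrt\rho)^2,$$

and exchanging $u$ with $v$ multiplies the two squares by $1/\rho$ and $\rho$. Every other $Q_b$ is a convex combination of $Q_\theta$ and $Q_{-\theta}$.

**Theorem 1.** *If $\tau<1$, every admissible externality has a unique PNE $Z(\omega)$, and*

$$\|Z(\omega)-Z(\omega')\|\le\frac{\sqrt k}{2\alpha(1-\tau)}\|\omega-\omega'\|.$$

*For every $k\ge2$ and $d\ge1$, this constant is attained if $\tau<1$, and some admissible game has several PNE if $\tau\ge1$.*

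*Proof.* Let $Z,Z'$ be equilibria for $\omega,\omega'$, with fields $F,F'$. Integrating Lemma 1 along the segment between them and using (2) gives

$$\alpha(1-\tau)\|Z-Z'\|^2\le\langle F(Z)-F(Z'),Z-Z'\rangle\le\langle F'(Z')-F(Z'),Z-Z'\rangle.$$

Since $\|F'-F\|\le\frac{\sqrt k}2\|\omega-\omega'\|$, the bound follows. Taking $\omega=\omega'$ gives uniqueness.

For sharpness, take $g\equiv1$, $x_i=\frac12\mathbf 1$ and $t_{ij}=\beta\sum_lQ_\theta(z_{il}-x_{il},z_{jl}-x_{jl})$. If every agent manipulates by the same vector $u$, then $F_i=\alpha(1-\tau)u-\omega/2$. For $\tau<1$ and small $\omega$, the equilibrium is $u=\omega/(2\alpha(1-\tau))$, which attains the constant. For $\tau\ge1$ and $\omega=0$, both $u=0$ and $u=\frac12\mathbf 1$ satisfy (2). ∎

## 4 Learning and Generalization

A growing Lipschitz constant weakens covering arguments, but it need not make learning harder. The next result shows that here it does, for every learner.

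**Theorem 2.** *Fix $\alpha>0$ and $\rho>1$.*

*(a) If $\tau<1$, every admissible externality satisfies*

$$n(\varepsilon,\delta)=O\!\left(\frac{d\log\big(2d+\frac1{\alpha(1-\tau)}\big)+\log\frac1\delta}{\varepsilon^2}\right).$$

*For the remaining parts, let $d\ge2$, $g\equiv1$, $\varepsilon\le1/320$ and $\delta<1/160$. Use the ramp loss $\ell(s,y)=\frac12(1-y\,\mathrm{clip}_{[-1,1]}(s))$.*

*(b) There is $\tau_0=\tau_0(\alpha,\rho)<1$ such that, whenever $\tau_0\le\tau<1$, some admissible $C^\infty$ externality has*

$$n(\varepsilon,\delta)=\Omega\!\left(\frac d{\varepsilon^2}\log\frac1{1-\tau}\right).$$

*(c) If $\tau\ge1$, some admissible $C^\infty$ externality has $n(\varepsilon,\delta)=\infty$.*

*Parts (b) and (c) need only cohorts of two agents.*

At fixed $\delta$, the bounds match once $1-\tau\le\min\{1-\tau_0,\alpha,1/d\}$.

The proof is in Appendix A. Near the threshold, two agents can shift one feature together against a restoring force of order $1-\tau$. The other $d-1$ features track the classifier and select the direction of that shift. Admissibility leaves room for $(1-\tau)^{-\Omega(d)}$ independent selections. Every cohort drawn from a hard distribution has a unique PNE, even in (c), so the lower bounds hold under any rule for selecting equilibria.

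Hossain et al. also allow non-convex symmetric externalities, provided that the potential is strictly concave. For an $\eta$-Lipschitz equilibrium, their covering argument yields a term of order $d\varepsilon^{-2}\log\eta$. This term cannot be removed.

**Corollary 1.** *Take $d,g,\varepsilon,\delta,\ell$ as in Theorem 2(b), and let $\alpha=1$. For every sufficiently large $\eta$, some smooth symmetric externality on two agents has a strictly concave potential, has an $\eta$-Lipschitz equilibrium, and requires $\Omega(d\varepsilon^{-2}\log\eta)$ samples.*

## 5 Equilibrium Computation

Fix rationals $\alpha,\beta>0$ and $\rho>1$, and fix $d$. An instance of *Quadratic PNE* lists $k$ agents with their features and gains, the weights $\omega$, and polynomials $t_{ij}$ of degree at most two in the reports that satisfy (A)–(C). All data are rational, and the task is to output an exact PNE.

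When the true features are distinct, such a list comes from a single admissible externality. Take $\sum_{i\ne j}\pi_i(x)\pi_j(\tilde x)t_{ij}$, where the $\pi_i$ are $[0,1]$-valued bump functions with disjoint supports and $\pi_i(x_i)=1$.

**Theorem 3.** *Let $\mu_d=\theta-1$ for $d\ge2$, and let*

$$\mu_1=\max\left\{\frac{\theta-1}2,\ \frac{(1+\sqrt2)\theta-3}4,\ \frac{2\theta-3}3\right\}.$$

*Quadratic PNE is solvable in polynomial time if $\beta\mu_d\le\alpha$, and is PPAD-complete if $\beta\mu_d>\alpha$.*

For $d\ge2$, the transition is again at $\tau=1$. For $d=1$, it is at $\tau=2$ whenever $\rho\le21$, and it tends to $\tau=3/2$ as $\rho\to\infty$. With one feature there is therefore always a range of intensities in which equilibria can be multiple but remain easy to find.

The constant $\mu_1$ comes from an extremal problem for lines in the plane.

**Lemma 2.** *Let weights $r_i\ge0$ and angles $\phi_i$ satisfy $\sum_ir_ie^{2\mathrm i\phi_i}=0$. For every $\theta\ge1$,*

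$$\sum_{i,j}r_ir_j\big(\theta|\cos(\phi_i-\phi_j)|-1\big)_+\le\mu_1\Big(\sum_ir_i\Big)^2.$$

In its three regimes, $\mu_1$ is attained by two, four and three equally spaced lines of equal weight. These are the long diagonals of a square, a regular octagon and a regular hexagon.

**Lemma 3.** *If $d=1$ and $\beta\mu_1\le\alpha$, then for every admissible externality $S$ has at most one nonpositive eigenvalue.*

The proofs are in Appendix B. Bisection handles the single direction that Lemma 3 leaves open. Above the threshold, the extremal polygon gives a game with two directions in which the reports meet no restoring force. Arbitrarily weak additional externalities can then impose a planar fixed-point problem on those directions.

That reduction uses exponentially small coefficients. When the number of features may grow, hardness persists at constant accuracy.

**Proposition 1.** *Fix rational $\alpha,\beta,\rho$ with $\tau>1$, and let $d$ be part of the input. There is a constant $\varepsilon>0$ such that, for two agents with admissible quadratic externalities, it is PPAD-hard to find reports from which neither can gain more than $\varepsilon$.*

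## 6 Discussion

The guarantees of Hossain et al. do not depend on exact symmetry. For strong externalities, they survive an imbalance $\rho-1$ of order $\sqrt{\alpha/\beta}$, and the condition $\tau<1$ gives the exact limit for uniqueness. With at least two features, worst-case learning and computation break down at that same point.

Some cases remain open. Our learning lower bounds need $d\ge2$. Our exact algorithms are for quadratic externalities. Lemma 3 holds in general, but the exceptional direction can then vary with $Z$, and we do not know whether the tractable range for $d=1$ survives. We also make no claim about the convergence of best-response dynamics under asymmetry.

## References

- B. Adsul, J. Garg, R. Mehta, M. Sohoni. Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. *STOC*, 2011.
- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
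- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *American Economic Review*, 2014.
- B. Bukh, C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel J. Math.*, 2020.
- B. Chalmers, G. Lewicki. A proof of the Grünbaum conjecture. *Studia Math.*, 2010.
- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *J. ACM*, 2024.
- B. Deręgowska, B. Lewandowska. A simple proof of the Grünbaum conjecture. arXiv:2206.09454, 2022.
- K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
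- M. Hajiaghayi, M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- S. Hossain, E. Micha, Y. Chen, A. Procaccia. Strategic classification with externalities. arXiv:2410.08032, 2024.
- M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Doklady*, 1979.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- R. Mehta. Constant rank bimatrix games are PPAD-hard. *STOC*, 2014. arXiv:1402.3350.
- C. Papadimitriou, B. Peng. Public goods games in directed networks. *Games and Economic Behavior*, 2023.
- F. Parise, A. Ozdaglar. A variational inequality framework for network games. *Games and Economic Behavior*, 2019.
- J. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
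- V. Sivashankar, Q. Tang, T. Wakhare. Graph eigenvalues and projection constants. arXiv:2608.02429, 2026.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *ICML*, 2021.

## Appendix A: Section 4 Proofs

### Proof of Theorem 2(a)

Agent $i$'s score changes by at most $\sqrt d\,\|\omega-\omega'\|+\|z_i(\omega)-z_i(\omega')\|$ when $\omega$ is replaced by $\omega'$. By Theorem 1 and Cauchy–Schwarz, the average loss of any cohort is $\Lambda$-Lipschitz in $\omega$, where $\Lambda=\sqrt d+1/(2\alpha(1-\tau))$. The class of cohort losses thus has sup-norm covering numbers $N(s)\le(3\Lambda/s)^d$ for $s\le1$.

Dudley's entropy bound and McDiarmid's inequality show that, with probability $1-\delta$, all empirical risks are within

$$O\Big(n^{-1/2}\Big(\int_0^1\sqrt{\log N(s)}\,ds+\sqrt{\log(1/\delta)}\Big)\Big)=O\Big(\sqrt{\big(d\log(3\Lambda)+\log(1/\delta)\big)/n}\Big)$$

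of the true risks. Empirical risk minimization therefore achieves the bound. ∎

### Proof of Theorem 2(b)

Put

$$\beta_*=\frac\alpha{\theta-1},\qquad\kappa=2\alpha+\frac{\beta_*}2,\qquad r_0=\min\Big\{\frac12,\frac1{2\kappa}\Big\}.$$

The construction has parameters $\gamma\in(0,\frac12)$ and $h\ge C_1\sqrt\gamma$, where $C_1$ depends only on $\alpha$ and $\rho$. Write a report as $z=(p,\frac12+u)$ with $p\in[0,1]^{d-1}$ and $|u|\le\frac12$. Call the last true feature $\xi$ the agent's *type*.

**The externality.** By comparing volumes, a maximal $2h$-separated subset of $\{p\ge0:\|p\|\le r_0\}$ has at least $(r_0/4h)^{d-1}$ points. Let

$$m=(d-1)\lfloor\log_2(r_0/4h)\rfloor,$$

and take $h$ small enough that $m\ge6400$. Label $2^m$ of the points as $p_\sigma$, for $\sigma\in\{\pm1\}^m$.

Choose distinct types $\xi^1,\dots,\xi^m$ and smooth $[0,1]$-valued bumps $\pi_a$ with disjoint supports and $\pi_a(\xi^a)=1$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Define

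$$b_\xi(p)=\sum_{a=1}^m\pi_a(\xi)\sum_\sigma\sigma_a\,\chi\big(\|p-p_\sigma\|^2/h^2\big).$$

Then $b_{\xi^a}(p_\sigma)=\sigma_a$ and $\nabla b_\xi(p_\sigma)=0$. At most one summand is active at any point, so $\|\nabla b_\xi\|=O(1/h)$ and $\|\nabla^2b_\xi\|=O(1/h^2)$, with absolute constants. Set

$$\psi_\xi(z)=\frac{\beta_*}4\|p\|^2+\frac{\gamma\beta_*}2u^2-\frac{\gamma\kappa}2\,u\,b_\xi(p)+\Big(\frac12+\alpha(2\xi-1)\Big)u,$$

$$t_{ij}=(1-2\gamma)\beta_*Q_\theta(u_i,u_j)+\psi_{\xi_i}(z_i)+\psi_{\xi_j}(z_j).\tag{3}$$

**Admissibility.** Half the Hessian of $\psi_\xi$ is $D+\Delta$, where $D=\mathrm{diag}(\frac{\beta_*}4I,\frac{\gamma\beta_*}2)$ and $\Delta$ comes from the third term. The $pp$, $pu$ and $uu$ blocks of $\Delta$ have norms $O(\kappa\gamma/h^2)$, $O(\kappa\gamma/h)$ and $0$. Hence

$$\|D^{-1/2}\Delta D^{-1/2}\|=O\Big(\frac\kappa{\beta_*}\Big(\frac\gamma{h^2}+\frac{\sqrt\gamma}h\Big)\Big)\le1$$

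for a sufficiently large $C_1$. So $0\preceq D+\Delta\preceq2D$.

The $\psi$ terms of (3) are therefore convex and symmetric, which gives (A) and (B). Moreover,

$$\tfrac12\nabla^2_{z_i}t_{ij}\preceq\mathrm{diag}\big(\tfrac{\beta_*}2I,(1-\gamma)\beta_*\big)\preceq(1-\gamma)\beta_*I.$$

Thus (3) is admissible with $\tau=1-\gamma$, and its PNE is always unique.

**The equilibria.** Let $\omega_\sigma=(\kappa p_\sigma,\frac12)\in\Omega$. Consider two agents with true features $(0,\xi^a)$ and $(0,\xi^{a'})$. At $p_1=p_2=p_\sigma$, the $p$-components of the field are $(\alpha+\frac{\beta_*}4-\frac\kappa2)p_\sigma=0$. The $u$-component for agent 1 is

$$\Big(\alpha+\frac{\gamma\beta_*}2\Big)u_1+(1-2\gamma)\beta_*(u_1-\theta u_2)-\frac{\gamma\kappa}4\sigma_a,$$

and similarly for agent 2. This linear system has eigenvalue $\gamma\kappa$ on $(1,1)$ and a larger eigenvalue on $(1,-1)$. Let $\lambda\in(0,1)$ be their ratio. The field vanishes at

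$$u_1=\frac{(1+\lambda)\sigma_a+(1-\lambda)\sigma_{a'}}8$$

and the analogous $u_2$. These reports are feasible, so they form the PNE. Agent 1's score is $\kappa\|p_\sigma\|^2+\frac14+\frac{u_1}2$, which lies in $[0,1]$.

**The distributions.** We use the method of Assouad (1983). Let $k=2$ and $\zeta=160\varepsilon\le\frac12$. Under $\mathcal D_\sigma$, the features are $(0,\xi^a)$ for a uniform $a$, and the label has mean $\zeta\sigma_a$.

Let $s_a(\omega)\in[-1,1]$ be the expected clipped score of an agent of type $\xi^a$. The function $s_a$ does not depend on $\sigma$. The risk under $\mathcal D_\sigma$ is

$$R_\sigma(\omega)=\frac12-\frac\zeta2\Gamma_\sigma(\omega),\qquad\Gamma_\sigma(\omega)=\frac1m\sum_a\sigma_as_a(\omega).$$

Draw $\sigma$ uniformly. We have shown that $s_a(\omega_\sigma)=e_\sigma+\frac{1+\lambda}{16}\sigma_a$, where $e_\sigma\in[-1,1]$ does not depend on $a$. Therefore

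$$\mathbb E\,\Gamma_\sigma(\omega_\sigma)\ge\frac1{16}-\frac1{\sqrt m}\ge\frac1{20}.$$

If two sign vectors differ only at $a$, the corresponding laws of $n$ cohorts have Kullback–Leibler divergence $\frac{2n}m\zeta\ln\frac{1+\zeta}{1-\zeta}\le8n\zeta^2/m$. Pinsker's inequality gives $\mathbb E[\sigma_as_a(\hat\omega)]\le2\zeta\sqrt{n/m}$ for every learner.

Suppose $n\le m/(80\zeta)^2$. Then $W=\Gamma_\sigma(\omega_\sigma)-\Gamma_\sigma(\hat\omega)$ has mean at least $1/40$. Since $W\le2$, we get $\Pr(W>1/80)\ge1/160$. On this event the excess risk is greater than $\zeta/160=\varepsilon$. Some fixed $\sigma$ has at least this failure probability, so

$$n(\varepsilon,\delta)>\frac m{(12800\,\varepsilon)^2}.\tag{4}$$

Finally, take $\gamma=1-\tau$ and $h=C_1\sqrt\gamma$. For $\gamma$ small in terms of $\alpha$ and $\rho$, we have $m\ge6400$ and $m=\Omega(d\log(1/\gamma))$. ∎

### Proof of Theorem 2(c)

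For fixed $h$ and fixed types, (3) has the form $t^0+\gamma\tilde t$ with $\tilde t$ smooth. The function $t^0$ does not depend on $h$ or the chosen types, and it is $(\rho,\beta_*)$-admissible.

Take smooth functions $\varphi_1,\varphi_2,\dots:[0,1]\to[0,1]$ with disjoint supports, each equal to 1 on some interval. At level $L$, run the construction with a width $h_L$ small enough that $m\ge6400L$, and with types in an interval where $\varphi_L=1$. Define

$$t_{ij}=t^0_{ij}+\sum_L\gamma_L\,\varphi_L(\xi_i)\varphi_L(\xi_j)\,\tilde t^{\,L}_{ij}.$$

Choose $\gamma_L\in(0,\frac12)$ so small that $h_L\ge C_1\sqrt{\gamma_L}$ and the $L$-th summand has $C^L$ norm at most $2^{-L}$. Then $t$ is $C^\infty$ in all its arguments.

For each pair of types, $t$ is a convex combination of two $(\rho,\beta_*)$-admissible externalities, with the same weights in both directions. Since $\tau\geq 1$ means $\beta\ge\beta_*$, it is $(\rho,\beta)$-admissible. On the types of level $L$ it coincides with (3). Hence (4) holds for arbitrarily large $m$. ∎

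### Proof of Corollary 1

Take $\rho=2$, $\gamma=1/\eta$ and $h=C_1\sqrt\gamma$ in (3), and replace $Q_\theta(u_i,u_j)$ by $u_i^2-2\theta u_iu_j+u_j^2$. The externality becomes symmetric. Each utility changes only by a function of the other agent's report, so the field, the equilibria and (4) are unchanged. The potential has Hessian $-2J=-2S\preceq-2\gamma I$. By Theorem 1, the equilibrium has Lipschitz constant at most $\sqrt2/(2\gamma)\le\eta$. ∎

## Appendix B: Section 5 Proofs

### Proof of Lemma 2

Normalize $\sum_ir_i=1$. Draw $i,j$ independently with probabilities $r$, and let $X=\cos2(\phi_i-\phi_j)$. With $c(x)=\sqrt{(1+x)/2}$, the quantity to bound is

$$\mathcal E(\theta)=\mathbb E\,(\theta c(X)-1)_+.$$

The Chebyshev polynomials satisfy $\mathbb E\,T_n(X)=|\sum_ir_ie^{2\mathrm in\phi_i}|^2\ge0$, with equality for $n=1$. So every polynomial

$$P=a_0+a_1T_1-\sum_{n\ge2}b_nT_n\quad\text{with all }b_n\ge0$$

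has $\mathbb E\,P(X)\le a_0$. We exhibit three such majorants.

Each is checked in the same way. Let $f$ be a positive multiple of $c$ plus a constant. Suppose $P$ matches $f$ at nodes $x_1,\dots,x_n\in(-1,1]$, where 1 occurs once and every other node occurs twice, meaning that derivatives also match there. Let $\Pi(x)=\prod_l(x-x_l)$, and let $q$ be the polynomial quotient of $P$ by $\Pi$. The Hermite remainder formula gives, for $x\in(-1,1]$ and some intermediate point $x'$,

$$P(x)-f(x)=\Pi(x)\Big(q(x)-\frac{f^{(n)}(x')}{n!}\Big).$$

Here $\Pi\le0$, and $f^{(n)}>0$ because $n$ is odd. Hence $q\le0$ implies $P\ge f$ on $[-1,1]$.

**(i)** The polynomial $P=\frac23+\frac7{18}T_1-\frac1{18}T_2$ matches $c$ at $1,-\frac12,-\frac12$, and $q=0$. This gives the known bound $\mathbb E\,c(X)\le\frac23$.

**(ii)** Let $\theta_1=1+\sqrt2$, where the first two terms of $\mu_1$ meet. Take

$$P=\frac{1+x}{\sqrt2}+\frac{2-\sqrt2}4\,x(1-x^2).$$

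This has the required form because $x(1-x^2)=(T_1-T_3)/4$. It matches $\theta_1c-1$ at $1,0,0$, and $q=-(2-\sqrt2)/4<0$. Since $x(1-x)\ge-2$ on $[-1,1]$, we also have $P\ge(1+x)(\sqrt2-1)\ge0$. Hence $\mathcal E(\theta_1)\le1/\sqrt2=\mu_1(\theta_1)$.

**(iii)** Let $\theta=\theta_2=(15+9\sqrt2)/7\approx3.961$, where the last two terms of $\mu_1$ meet. Take

$$P=\frac{2\theta-3}3+\Big(\frac{\theta-1}2+b_5+b_7\Big)T_1-b_2T_2-b_5T_5-b_7T_7,$$

$$b_2=\frac{\theta-3}6,\qquad b_5=\frac{94-57\sqrt2}{336}\in(0,0.04),\qquad b_7=\frac{50-33\sqrt2}{336}\in(0,0.01).$$

Substitution gives $P(-1)=0$, $P(1)=\theta-1$, and

$$P(0)=\frac{5\theta-9}6=\frac\theta{\sqrt2}-1,\qquad P'(0)=\frac{\theta-1}2-4(b_5-2b_7)=\frac\theta{2\sqrt2},$$

$$P(-\tfrac12)=\frac\theta2-1,\qquad P'(-\tfrac12)=\frac{\theta-1}2+2b_2+6(b_5-b_7)=\frac\theta2.$$

So $P$ matches $\theta c-1$ at $1,0,0,-\frac12,-\frac12$, and $\Pi=x^5-\frac34x^3-\frac14x^2$. The quotients of $T_5$ and $T_7$ by $\Pi$ are $16$ and $64(x^2-1)$. Therefore

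$$q=-16(b_5-4b_7)-64b_7x^2.$$

This is negative, since $b_5-4b_7=(75\sqrt2-106)/336$ and $2\cdot75^2>106^2$. Thus $P\ge\theta c-1$, and in particular $P\ge0$ on $[0,1]$.

On $[-1,0]$ we have $T_2'\le0$ and $|T_n'|\le n^2$, so

$$P'\ge\frac{\theta-1}2-24b_5-48b_7>1.48-0.96-0.48>0.$$

As $P(-1)=0$, the polynomial is nonnegative there too. Hence $\mathcal E(\theta_2)\le(2\theta_2-3)/3=\mu_1(\theta_2)$.

**All $\theta$.** The function $\mathcal E$ is convex, and $\mathcal E(1)=0=\mu_1(1)$. The function $\mu_1$ is affine on $[1,\theta_1]$ and on $[\theta_1,\theta_2]$, so (ii) and (iii) prove the lemma on these intervals. For $\theta>\theta_2$, (i) gives

$$\mathcal E(\theta)\le\mathcal E(\theta_2)+\tfrac23(\theta-\theta_2)\le\mu_1(\theta).\qquad∎$$

### Proof of Lemma 3

Suppose $S$ is negative semidefinite on the column space of a rank-two matrix $V\in\mathbb R^{k\times2}$ with rows $v_i$. The map $T\mapsto\sum_i\|Tv_i\|$ is a norm on $2\times2$ matrices, so it attains a minimum on $\{\det T=1\}$. Replace each $v_i$ by $Tv_i=r_i(\cos\phi_i,\sin\phi_i)$ for a minimizer $T$. This preserves the column space. Differentiating along $e^{sN}T$, for symmetric traceless $N$, gives $\sum_ir_ie^{2\mathrm i\phi_i}=0$.

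By Lemma 1, the pair $\{i,j\}$ contributes to $(k-1)\operatorname{tr}(V^\top SV)$ the amount

$$
\begin{aligned}
A_{ij}r_i^2+A_{ji}r_j^2+2B_{ij}r_ir_j\cos(\phi_i-\phi_j)&\ge2\sqrt{A_{ij}A_{ji}}\,r_ir_j\big(1-\theta|\cos(\phi_i-\phi_j)|\big)\\
&\ge-2\beta r_ir_j\big(\theta|\cos(\phi_i-\phi_j)|-1\big)_+.
\end{aligned}
$$

Apply Lemma 2, remove its terms with $i=j$, and use $(\sum_ir_i)^2\le k\sum_ir_i^2$. This gives

$$\operatorname{tr}(V^\top SV)\ge\Big(\alpha-\beta\,\frac{k\mu_1-(\theta-1)}{k-1}\Big)\sum_ir_i^2>(\alpha-\beta\mu_1)\sum_ir_i^2\ge0,$$

where the strict inequality holds because $\mu_1<\theta-1$. This is a contradiction. ∎

### Proof of Theorem 3: algorithms

The field is affine, $F(Z)=JZ+b$. Suppose first that $S\succeq0$. Condition (2) holds exactly when, for some $\nu$,

$$0\le Z\perp JZ+b+\nu\ge0,\qquad0\le\nu\perp\mathbf 1-Z\ge0.$$

The sum of the two inner products is the convex quadratic $Z^\top SZ+b^\top Z+\mathbf 1^\top\nu$. Its minimum subject to the inequalities is zero, because a PNE exists. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). By Lemma 1, this settles the case $d\ge2$.

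Now let $d=1$. Symmetric Gaussian elimination gives $S=L^\top DL$, with $L$ invertible, $D$ diagonal and both rational. By Lemma 3 and Sylvester's law of inertia, at most one diagonal entry of $D$ is nonpositive. Taking a large multiple of the corresponding row of $L$ gives a rational $v$ with $S+vv^\top\succ0$.

For $s\in\mathbb R$, let $Z_s$ be the unique solution of (2) for the field $F(Z)+v(v^\top Z-s)$. It is continuous in $s$ by the argument of Theorem 1, and computable as above for rational $s$. Any zero of $\phi(s)=v^\top Z_s-s$ gives a PNE, and $\phi(-\|v\|_1)\ge0\ge\phi(\|v\|_1)$.

Once we specify which coordinates of $Z_s$ equal 0 or 1, the others solve a nonsingular rational linear system. So $\phi$ is piecewise affine, and by Cramer's rule its breakpoints have denominators at most $2^B$ for a computable polynomial bound $B$. Bisect to an interval shorter than $2^{-2B}$ that brackets a zero. This interval contains at most one rational with denominator at most $2^B$, which continued fractions find. Split the interval there and interpolate linearly to obtain an exact zero. ∎

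### Proof of Theorem 3: completeness

We use two results about circuits built from addition, maximum, rational constants and multiplication by rational constants. Finding an exact fixed point of such a circuit mapping a box to itself is in PPAD (Etessami and Yannakakis, 2010). It is PPAD-hard already for maps of a square (Mehta, 2014). The first result gives membership, by the fixed-point form of (2).

For hardness, let $\beta\mu_d>\alpha$ and let $f:[-1,1]^2\to[-1,1]^2$ be such a circuit. Extend $f$ to $\mathbb R^2$ by clipping its input, and put $\Psi(\xi)=\xi-f(\xi)$. The zeros of $\Psi$ are the fixed points, and

$$\langle\Psi(\xi),\xi\rangle\ge\|\xi\|^2-\sqrt2\,\|\xi\|\ge-\tfrac12.\tag{5}$$

Using $\max\{a,b\}=a+(b-a)_+$ and $a=a_+-(-a)_+$, write

$$\phi_r=\big(L_r(\xi,\phi_1,\dots,\phi_{r-1})\big)_+\quad(r\le m),\qquad\Psi(\xi)=L_{m+1}(\phi_1,\dots,\phi_m),$$

with affine maps $L_r$ of polynomial bit length.

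**The pattern.** We use one of the $s\times s$ matrices

$$E=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&a&0&-b\\a&1&b&0\\0&b&1&a\\-b&0&a&1\end{pmatrix},\qquad\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.$$

Here $a,b\le1$ are rationals close to 1 with $\sqrt{a^2+b^2}$ rational. They exist because rational points are dense on the unit circle. The second matrix satisfies $(E-I)^2=(a^2+b^2)I$.

The three matrices have $\nu=1,3,3$ nonzero entries per row. Their largest eigenvalues are $e=1,\ 1+\sqrt{a^2+b^2},\ 2$, each with multiplicity two, and any other eigenvalues are negative. The numbers $(\theta e-\nu)/s$ equal the three terms of $\mu_1$, the second in the limit $a,b\to1$.

For $d=1$, take the matrix of the largest term and put $s_0=s$. For $d\ge2$, take the first matrix and put $s_0=1$. In either case we can fix $E$ and positive rationals $\vartheta\le\theta$ and $\gamma$ such that, with $\alpha'=\alpha+\gamma$,

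$$\vartheta e>\nu,\qquad\frac{s_0\alpha'}{\vartheta e-\nu}+\gamma<\beta.$$

**The core.** Create $s$ groups of $n$ *core coordinates*. For $d=1$, each is the report of a separate agent. For $d\ge2$, the two groups are the first and second reported features of the same $n$ agents. Add $m$ *gate agents*, so that $k=s_0n+m$. Fix distinct true features, $g\equiv1$ and any rational $\omega\in\Omega$.

Let $u\in[-\frac12,\frac12]^{sn}$ be the core coordinates minus $\frac12$, and let $q_r\in[0,1]$ be the first reported feature of gate agent $r$. No other coordinate will interact with these.

Include $\gamma(\|z_i\|^2+\|z_j\|^2)$ in every $t_{ij}$. Next, take any distinct core coordinates $c,c'$ in groups $l,l'$ with $E_{ll'}\ne0$. They belong to different agents. Add to the externality that the owner of $c$ bears from the owner of $c'$ the term

$$(k-1)\,w\,Q_{\vartheta E_{ll'}}(u_c,u_{c'}),\qquad w=\frac{\alpha'}{n(\vartheta e-\nu)+1-\vartheta}.$$

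If $n$ is a sufficiently large constant multiple of $m$, then $w>0$ and $(k-1)w+\gamma\le\beta$. So (A)–(C) hold. The Jacobian of the field is $\alpha'$ on each $q_r$, and on the core it is

$$K=\big(\alpha'+w(\nu n-1)+w\vartheta\big)I-w\vartheta\,E\otimes\mathbf 1\mathbf 1^\top=w\vartheta\big(neI-E\otimes\mathbf 1\mathbf 1^\top\big).$$

Thus $K\succeq0$ has a two-dimensional kernel, and its other eigenvalues are at least $\lambda=w\vartheta n$. Let the two columns of a rational matrix $V$ span the kernel, scaled so that $V^\top V\succeq64I$. Put $\xi=V^\top u$.

**The gates.** For a small rational $\zeta>0$, change the field to

$$F_u=Ku+\zeta^{m+1}VL_{m+1}(\zeta^{-1}q_1,\dots,\zeta^{-m}q_m),$$

$$F_{q_r}=\alpha'\Big(q_r-\zeta^rL_r\big(\xi,\zeta^{-1}q_1,\dots,\zeta^{-(r-1)}q_{r-1}\big)\Big).$$

This adds to each $F_i$ a constant and terms $P_{ij}z_j$ with $j\ne i$. Every entry of $P_{ij}$ carries a positive power of $\zeta$. We realize the constant by a term linear in $z_i$, which does not affect (A)–(C). We realize $P_{ij}z_j$ by adding $2(k-1)z_i^\top P_{ij}z_j$ to $t_{ij}$. This leaves (C) unchanged. The terms $\gamma(\|z_i\|^2+\|z_j\|^2)$ preserve (A) and (B), provided that

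$$(k-1)\|P_{ij}\|\le\gamma\,\frac{\rho-1}{\rho+1}\quad\text{for all }i\ne j.\tag{6}$$

Choose $\zeta\le\min\{1,\lambda/8\}$ so that (6) holds and $\zeta\phi_r(V^\top u)\le1$ for all $r$ and all feasible $u$. All coefficients and values involved are at most exponential in the input length, so $\zeta$ has polynomial bit length.

**Correctness.** Consider any PNE. Each $q_r$ is the projection of $\zeta^rL_r(\cdots)$ onto $[0,1]$, so induction gives $q_r=\zeta^r\phi_r(\xi)$. Hence

$$F_u=Ku+\zeta^{m+1}V\Psi(\xi).$$

Applying (2) to the profile with $u$ replaced by $0$ gives

$$u^\top Ku+\zeta^{m+1}\langle\Psi(\xi),\xi\rangle\le0.$$

By (5), this forces $\|\xi\|\le\sqrt2$ and $u^\top Ku\le\lambda/16$. The component of $u$ in $\ker K$ therefore has norm at most $\sqrt2/8$, and the orthogonal component has norm at most $1/4$.

So $u$ lies in the interior of its box, and $F_u=0$. Multiplying by $V^\top$ gives $V^\top V\Psi(\xi)=0$. Thus $\xi$ is a fixed point of $f$. ∎

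### Proof of Proposition 1

It is PPAD-hard to find a $\frac1{20}$-Nash equilibrium of a two-action polymatrix game with degree at most three and payoffs in $[0,1]$ (Deligkas et al., 2024). Take such a game with $d$ players. Let $z\in[0,1]^d$ list the probabilities of action 1, and let $D(z)=Az+b$ list the payoff advantages of that action. Each row and column of $A$ has at most three nonzero entries, each of size at most 2, so $\|A\|\le6$. The task is to find $z$ with $(a-z_l)D_l(z)\le\frac1{20}$ for all $l$ and all $a\in\{0,1\}$.

Since $\tau>1$, there are rationals $\vartheta\in(1,\theta]$ and $\gamma>0$ for which $\beta'=(\alpha+\gamma)/(\vartheta-1)$ satisfies $\beta'+\gamma\le\beta$. Start from

$$t_{ij}=\beta'\sum_lQ_\vartheta(z_{il},z_{jl})+\gamma\big(\|z_i\|^2+\|z_j\|^2\big).$$

Put $\kappa=\beta'\vartheta$. Adding bilinear and linear terms as in the preceding proof produces the field

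$$F_1=\kappa\big(z_1-z_2-\zeta D(z_2)\big),\qquad F_2=\kappa(z_2-z_1).$$

Condition (6) holds for a constant $\zeta>0$, so the game is admissible.

Suppose neither agent can gain more than $\varepsilon$. By strong concavity, each report is within $r=\sqrt{\varepsilon/\kappa}$ of the agent's best response. Agent 2's best response is $z_1$. Agent 1's is the projection $\hat z$ of $z_2+\zeta D(z_2)$ onto the box. Hence $\|\hat z-z_2\|\le2r$.

The projection satisfies $(a-\hat z_l)(z_{2l}+\zeta D_l(z_2)-\hat z_l)\le0$, so

$$(a-\hat z_l)D_l(\hat z)\le\frac{2r}\zeta+12r.$$

For a sufficiently small constant $\varepsilon$, this is at most $\frac1{20}$, and $\hat z$ solves the polymatrix instance. ∎
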